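\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{sassumption}{Assumption}
\newtheorem{slemma}{Lemma}
\renewcommand{\thesassumption}{S.\arabic{sassumption}}
\renewcommand{\theslemma}{S.\arabic{slemma}}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\def\eps{\varepsilon}
\def\argmin{\mathop{\rm argmin}}
\def\Ind{\mathbb{I}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\V{\mathbb{V}}
\def\R{\mathbb{R}}
\def\Z{\mathcal{Z}}
\def\X{\mathcal{X}}
\def\Ncal{\mathcal{N}}
\def\Dcal{\mathcal{D}}
\def\Ecal{\mathcal{E}}
\def\Acal{\mathcal{A}}
\def\Bcal{\mathcal{B}}
\def\xv{\mathbf x}
\def\Xv{\mathbf X}

\title[Counting Matches by Their Ranks]{Counting Matches by Their Ranks: A Short Proof of Asymptotic Normality for the Matching Estimator of the Average Causal Derivative Effect}
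\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matching with replacement lets one observation stand in for many others. A central limit theorem for a matching estimator must therefore show that no observation is reused too often. This is the main difficulty in the asymptotic normality theorem of Bong and Lee for the average causal derivative effect of a continuous exposure. In this paper, we give a short, self-contained proof of that theorem. Each individual lists the sample by covariate distance and takes the first eligible entry. The position of that entry is bounded by a geometric waiting time, and a counting inequality bounds the reuse counts by these positions. The normality proof then needs only the Cauchy--Schwarz inequality and Lyapunov's theorem, and it uses no density or support condition on the covariates. We also derive consistency and the limit theorem for a scalar covariate. Finally, we make the caliper conditions explicit and show by example that they cannot be omitted.
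\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

When an exposure is continuous, it is natural to ask how the mean outcome responds to a small change of exposure around a level $z_0$. \citet{bong2023} called this quantity the average causal derivative effect (ACDE). They estimated it by giving each individual two matches, one exposed just below $z_0$ and one just above, and averaging the resulting slopes. Their main result, Theorem~5, states that this estimator is asymptotically normal after two bias terms are subtracted. Given the covariates and exposures, the leading error is a weighted sum of independent residuals. The real task is thus to control the weights, that is, the number of times each individual serves as a match.

\citet{bong2023} obtained this control by referring to an extension of \citet{abadie2006} and to \citet{wu2024}. The argument of \citet{abadie2006} holds the eligible individuals fixed and studies the catchment area of each, which is the set of covariate values that would be matched to it. It bounds the tail of the volume of this random set, converts volume to probability through density bounds, expands the moments of a binomial count, and averages over the group sizes. Later work has refined the study of catchment areas. \citet{viel2025} proved an exponential tail bound under weaker conditions on the support, and \citet{chen2024} computed the limiting second moment. Also, \citet{viel2026} obtained mean squared error rates on unbounded supports. All of these analyses rest on estimates for the probabilities of balls.

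The work closest to ours is \citet[Appendix~C.2 of the arXiv version]{guo2023}, which controls reuse for a binary exposure through overlap, without such estimates. They cite the cone lemma of \citet{stone1977} in the form given by \citet[Corollary~11.1]{devroye1996}, couple the assignments with identically distributed Bernoulli variables, and bound the joint probability that several individuals share a match. The cone idea is Stone's, and its combination with overlap is already present in that paper.

Our proof needs neither catchment areas, nor a coupling, nor joint matching probabilities. We hold all covariates fixed and let $R_i$ be the rank of the match of $i$ among all neighbors of $i$. If $K_j$ individuals are matched to $j$, we show by counting that
\begin{equation}\label{eqn:key}
\sum_{j} K_j^{\,q}\;\le\; q\,\gamma^{\,q-1}\sum_{i} R_i^{\,q-1},\qquad q=2,3,\dots,
\end{equation}
where $\gamma$ depends only on the dimension. If every individual is eligible with probability at least $p$, then $\Prob(R_i>t)\le(1-p)^t$, and this is the only probability estimate needed to bound the counts. The dependence on $p$ is explicit, which matters here because $p$ shrinks with the caliper. We have not found \eqref{eqn:key} in the literature. The error decomposition and the Cauchy--Schwarz lower bound on the variance are retained from \citet{bong2023}. Reducing normality to a bound on the largest weight is a standard step, used for example by \citet{armstrong2021}.

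Section~\ref{sec2} fixes the notation and assumptions, and Section~\ref{sec3} describes the estimator. Section~\ref{sec4} states the results and compares their conditions with the original ones. Section~\ref{sec5} concludes. All proofs are in the supplementary materials below, where Sections~\ref{secS:count} and~\ref{secS:clt} make up the whole proof of the main theorem.

\section{Notation and Causal Framework}\label{sec2}

We work in the model of \citet{bong2023}. There are $N$ independent and identically distributed individuals. Individual $i$ has covariates $\Xv_i\in\X\subset\R^d$, an exposure $Z_i$ with bounded support $\Z\subset\R$, potential outcomes $Y_i(z)$, and an observed outcome $Y_i$. The target level $z_0$ is an interior point of $\Z$, and the caliper $\eta=\eta_N>0$ tends to zero. Write $\mu_{\xv}(z)=\E[Y_i(z)\mid\Xv_i=\xv]$ and $\sigma^2(z,\xv)=\V[Y_i\mid Z_i=z,\Xv_i=\xv]$.

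\begin{assumption}[Consistency]\label{ass1}
$Y_i=Y_i(Z_i)$.
\end{assumption}

\begin{assumption}[Local Weak Unconfoundedness]\label{ass2}
Whenever $\abs{\tilde z-z}\le\eta$, the law of $Y_i(z)$ given $Z_i=\tilde z$ and $\Xv_i$ equals its law given $\Xv_i$.
\end{assumption}

These two assumptions give $\E[Y_i\mid Z_i,\Xv_i]=\mu_{\Xv_i}(Z_i)$. Hence, given the design $\Dcal=\{(Z_i,\Xv_i)\}_{i=1}^N$, the residuals $\eps_i=Y_i-\mu_{\Xv_i}(Z_i)$ are independent, with mean zero and variance $\sigma_i^2=\sigma^2(Z_i,\Xv_i)$.

\begin{assumption}[Strict Overlap]\label{ass3}
There is a constant $\zeta>0$ such that the conditional density of the exposure satisfies $f(z\mid\xv)\ge\zeta$ on $\Z\times\X$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass4}
The functions $Y_i(\cdot)$ and $\mu_{\xv}(\cdot)$ have continuous, uniformly bounded derivatives.
\end{assumption}

The ACDE is $\delta(z_0)=\E[Y_i'(z_0)]$. By Assumption~\ref{ass4} and bounded convergence, we may differentiate both sides of $\E[Y_i(z)]=\E[\mu_{\Xv_i}(z)]$ under the expectation. Therefore $\delta(z_0)=\E[\mu_{\Xv_i}'(z_0)]$.

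\section{Matching Framework}\label{sec3}

\subsection{Matching Estimator}
Fix $\kappa\in(0,1)$ and define two exposure windows,
\[
W_1=[z_0-\eta,\;z_0-\kappa\eta],\qquad W_2=[z_0+\kappa\eta,\;z_0+\eta].
\]
We take $N$ large enough that both lie in $\Z$. With the Euclidean norm, and with ties going to the smallest index, the matches and the estimator are
\[
i_k=\argmin_{l:\,Z_l\in W_k}\norm{\Xv_l-\Xv_i}\quad(k=1,2),\qquad
\hat\delta(z_0)=\frac1N\sum_{i=1}^N\frac{Y_{i_2}-Y_{i_1}}{Z_{i_2}-Z_{i_1}}.
\]
An individual in a window is its own match on that side. Put
\[
p=\zeta(1-\kappa)\eta,\qquad \pi=\Prob(Z_i\in W_1\cup W_2).
\]
Assumption~\ref{ass3} gives $\Prob(Z_i\in W_k\mid\Xv_i)\ge p$, so $2p\le\pi\le1$. Some window is empty with probability at most $2(1-p)^N$. This tends to zero when $N\eta\to\infty$, as it does in all our results. On that event we set every quantity built from the matches to zero, and pathwise relations are understood to hold off that event.

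\subsection{Match Counts and Weights}
The number of times $j$ is used and the coefficient of $Y_j$ in $N\hat\delta(z_0)$ are
\[
K_j=\sum_{i=1}^N\{\Ind(i_1=j)+\Ind(i_2=j)\},\qquad
L_j=\sum_{i=1}^N\frac{\Ind(i_2=j)-\Ind(i_1=j)}{Z_{i_2}-Z_{i_1}}.
\]
Both vanish unless $Z_j\in W_1\cup W_2$. The windows are disjoint, so the nonzero terms of $L_j$ have a common sign. Every denominator lies in $[2\kappa\eta,2\eta]$. Thus
\begin{equation}\label{eqn:KL}
\frac{K_j}{2\eta}\le\abs{L_j}\le\frac{K_j}{2\kappa\eta},\qquad \sum_{j=1}^NK_j=2N.
\end{equation}

\section{Asymptotic Properties of the Matching Estimator}\label{sec4}

\subsection{Asymptotic Properties}
The sample ACDE $\bar\delta(z_0)=N^{-1}\sum_i\mu'_{\Xv_i}(z_0)$ is an average of bounded independent variables with mean $\delta(z_0)$. By Chebyshev's inequality,
\begin{equation}\label{eqn:sample}
\bar\delta(z_0)-\delta(z_0)=O_p(N^{-1/2}).
\end{equation}
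Substituting $Y_j=\mu_{\Xv_j}(Z_j)+\eps_j$ into the estimator gives the decomposition of \citet{bong2023},
\begin{equation}\label{eqn:dec}
\hat\delta(z_0)-\delta(z_0)=\{\bar\delta(z_0)-\delta(z_0)\}+\Ecal_{z_0}+\Acal_{z_0}+\Bcal_{z_0}.
\end{equation}
Here $\Ecal_{z_0}=N^{-1}\sum_jL_j\eps_j$, and the approximation error and the matching bias are
\begin{align*}
\Acal_{z_0}&=\frac1N\sum_{i=1}^N\left\{\frac{\mu_{\Xv_i}(Z_{i_2})-\mu_{\Xv_i}(Z_{i_1})}{Z_{i_2}-Z_{i_1}}-\mu'_{\Xv_i}(z_0)\right\},\\
\Bcal_{z_0}&=\frac1N\sum_{i=1}^N\sum_{k=1}^2(-1)^k\,\frac{\mu_{\Xv_{i_k}}(Z_{i_k})-\mu_{\Xv_i}(Z_{i_k})}{Z_{i_2}-Z_{i_1}}.
\end{align*}
The next three results correspond to their Theorem~4, Theorem~5 and Corollary~1. Their regularity conditions are restated as Assumption~\ref{assS} in the supplementary materials.

\begin{theorem}[Consistency]\label{thm1}
Let Assumptions~\ref{ass1}--\ref{ass4} and~\ref{assS} hold, with $\eta\to0$ and $N\eta\to\infty$. Then
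\[
\Ecal_{z_0}=O_p\{(N\eta^3)^{-1/2}\},\qquad \Acal_{z_0}=O(\eta),\qquad \Bcal_{z_0}=O_p\{(N\eta^{d+1})^{-1/d}\}.
\]
In particular, $\hat\delta(z_0)\xrightarrow{p}\delta(z_0)$ if $N\eta^3\to\infty$ and $N\eta^{d+1}\to\infty$.
\end{theorem}

The main theorem gives the limiting distribution. Its proof does not use Theorem~\ref{thm1}.

\begin{theorem}[Asymptotic Normality]\label{thm2}
Let Assumptions~\ref{ass1}--\ref{ass4} and~\ref{assS}(c),(d) hold, and let the law of $\Xv_i$ have no atoms, as is the case under Assumption~\ref{assS}(a). Suppose that
\begin{equation}\label{eqn:cal}
\eta\to0\qquad\text{and}\qquad\frac{\pi^2}{N\eta^3}\to0.
\end{equation}
Then, with $\Sigma_{z_0}=N^{-1}\sum_j\eta^3L_j^2\sigma_j^2$,
\[
T_N:=\Sigma_{z_0}^{-1/2}(N\eta^3)^{1/2}\{\hat\delta(z_0)-\Bcal_{z_0}-\Acal_{z_0}-\delta(z_0)\}\xrightarrow{d}\Ncal(0,1).
\]
\end{theorem}

With a single covariate and a small enough caliper, the two bias terms need not be subtracted.

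\begin{corollary}[Asymptotic Normality with a Scalar Covariate]\label{cor1}
Let Assumptions~\ref{ass1}--\ref{ass4} and~\ref{assS} and condition \eqref{eqn:cal} hold, with $d=1$. If $N\pi\eta^4\to0$, and in particular if $\eta=o(N^{-1/4})$, then
\[
\Sigma_{z_0}^{-1/2}(N\eta^3)^{1/2}\{\hat\delta(z_0)-\delta(z_0)\}\xrightarrow{d}\Ncal(0,1).
\]
\end{corollary}

\subsection{Conditions on the Caliper}\label{sec4.2}
The only rate that \citet{bong2023} display is the upper bound $\eta=o(N^{-1/(d+3)})$. Their other requirements appear inside the proofs. The proof of their Theorem~4 takes $(N\eta^3)^{-1/2}$ and $(N\eta^{d+1})^{-1/d}$ to vanish, which are the conditions for consistency in Theorem~\ref{thm1}. The proof of their Theorem~5 uses $N\eta\to\infty$, and it takes the windows to contain $O(N\eta)$ individuals, which means $\pi=O(\eta)$.

Condition \eqref{eqn:cal} covers that entire regime. Indeed, since $\pi\ge2\zeta(1-\kappa)\eta$, its second part always implies $N\eta\to\infty$, and the two are equivalent when $\pi=O(\eta)$. It also holds whenever $N\eta^3\to\infty$, with no upper bound on the exposure density.

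Neither of the two implicit requirements of their Theorem~5 can simply be deleted. If $\pi=O(\eta)$ and $N\eta$ stays bounded, then both windows are empty with probability $(1-\pi)^N\not\to0$, and the estimator is undefined on that event. If $N\eta\to\infty$ but $\pi$ is unrestricted, normality can fail, as we show in Section~\ref{secS:example}.

\section{Conclusion}\label{sec5}

How often an individual is reused is hard to study directly, whereas the rank at which an individual finds its match is just a waiting time. Inequality \eqref{eqn:key} passes from the second quantity to the first. For the ACDE, the case $q=2$ bounds the variance, and the case $q=4$ bounds the largest weight and yields normality.

The density and support conditions on the covariates enter only through the size of the matching bias. As in the original theorem, the centering and the variance in Theorem~\ref{thm2} involve the unknown functions $\mu$ and $\sigma^2$. We have not addressed their estimation.

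\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Assumptions and Proofs}

\subsection{Regularity Assumptions}
Throughout, $C$ and $c$ denote positive constants that do not depend on $N$.

\begin{sassumption}[Regularity Conditions]\label{assS}\hfill
\begin{enumerate}[(a)]
\item The support $\X$ is compact and convex, and $\Xv_i$ has a density that lies between two positive constants on $\X$.
\item $\abs{\mu_{\xv}(z)-\mu_{\xv'}(z)}\le C\norm{\xv-\xv'}$ and $\abs{\mu''_{\xv}(z)}\le C$ for all $z$, $\xv$ and $\xv'$.
\item $0<\underline\sigma^2\le\sigma^2(z,\xv)\le\bar\sigma^2<\infty$ for all $z$ and $\xv$.
\item There is an $a>0$ such that $\E[\abs{Y_i}^{2+a}\mid Z_i=z,\Xv_i=\xv]\le C$ for all $z$ and $\xv$.
\end{enumerate}
\end{sassumption}

The only limit theorem we cite is Lyapunov's \citep[Theorem~27.3]{billingsley1995}. Suppose that, for each $N$, the variables $\xi_{N1},\dots,\xi_{NN}$ are independent and centered, with variances summing to one. If $\sum_j\E\abs{\xi_{Nj}}^{2+a}\to0$ for some $a>0$, then $\sum_j\xi_{Nj}\xrightarrow{d}\Ncal(0,1)$.

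\subsection{Match Counts and Ranks}\label{secS:count}
In the following lemma the points are fixed, and only their eligibility is random.

\begin{slemma}[Counting by Ranks]\label{lem}
Let $\xv_1,\dots,\xv_N$ be distinct points of $\R^d$. Let the indices be eligible independently, each with probability at least $p>0$. Match every index to its nearest eligible index, with ties going to the smallest. Let $K_j$ be the number of indices matched to $j$, with $K_j=0$ if no index is eligible. There is a constant $\gamma$, depending only on $d$, such that for every integer $q\ge2$,
\[
\E\sum_{j=1}^NK_j^{\,q}\le q!\,N\,(\gamma/p)^{q-1}.
\]
\end{slemma}

\begin{proof}
Let each $i$ list all $N$ indices by increasing distance from $\xv_i$, breaking ties by index. The match of $i$ is the first eligible entry. Let $R_i$ be its position, with $R_i=0$ if there is none. The list is not random, so $\Prob(R_i>t)\le(1-p)^t$ for all integers $t\ge0$. Thus $R_i$ is stochastically dominated by a geometric variable $G$ on $\{1,2,\dots\}$ with success probability $p$, and
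\[
\E R_i^{\,q-1}\le\E[G(G+1)\cdots(G+q-2)]=(q-1)!/p^{\,q-1}.
\]
It remains to prove the deterministic inequality \eqref{eqn:key}.

By compactness, the unit sphere can be partitioned into finitely many sets of diameter less than one. Let $\gamma$ be their number. The cones over these sets partition $\R^d$ once the origin is added to one of them. If $u$ and $v$ lie in the same cone and $0<\norm v\le\norm u$, then
\begin{equation}\label{eqn:cone}
\norm{u-v}\le(\norm u-\norm v)+\norm v\,\norm{\frac{u}{\norm u}-\frac{v}{\norm v}}<\norm u.
\end{equation}

Split the indices $i$ matched to $j$ into groups $S_1,\dots,S_\gamma$ according to the cone containing $\xv_i-\xv_j$. Order each group by increasing distance from $\xv_j$. \emph{The $t$th member $i$ of a group has $R_i\ge t$.} Indeed, each of the first $t$ members $l$ either equals $j$ or satisfies $\norm{\xv_i-\xv_l}<\norm{\xv_i-\xv_j}$ by \eqref{eqn:cone}, so all of them appear on the list of $i$ no later than $j$. Using convexity, and then $n^q\le q\sum_{t=1}^nt^{q-1}$, we get
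\[
K_j^{\,q}\le\gamma^{q-1}\sum_{b=1}^\gamma\abs{S_b}^q
\le q\gamma^{q-1}\sum_{b=1}^\gamma\sum_{t=1}^{\abs{S_b}}t^{q-1}
\le q\gamma^{q-1}\sum_{i\text{ matched to }j}R_i^{\,q-1}.
\]
Summing over $j$ gives \eqref{eqn:key}.
\end{proof}

In our model the covariates are almost surely distinct, because their law has no atoms. Given the covariates, the events $\{Z_i\in W_k\}$, $i=1,\dots,N$, are independent and have probability at least $p$. We apply the lemma once to each window. No individual lies in both windows, so the counts of Section~\ref{sec3} satisfy
\begin{equation}\label{eqn:mom}
\E\sum_{j=1}^NK_j^{\,q}=O(N\eta^{1-q}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}

\begin{proof}
The residuals are independent and centered given $\Dcal$. By \eqref{eqn:KL} and \eqref{eqn:mom} with $q=2$,
\[
\E[\Ecal_{z_0}^2]\le\frac{\bar\sigma^2}{(2\kappa\eta N)^2}\,\E\sum_jK_j^2=O\{(N\eta^3)^{-1}\}.
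\]
Each difference quotient in $\Acal_{z_0}$ equals $\mu'_{\Xv_i}$ at a point within $\eta$ of $z_0$. Hence $\abs{\Acal_{z_0}}\le C\eta$ by Assumption~\ref{assS}(b).

For $\Bcal_{z_0}$ we use the usual empty-ball argument \citep[see, e.g.,][]{biau2015}. Let $\Delta$ be the diameter of $\X$, and take $\xv\in\X$ and $0<r\le\Delta$. By convexity, the set $\xv+(r/\Delta)(\X-\xv)$ lies in $\X$. It also lies within distance $r$ of $\xv$, and its volume is $(r/\Delta)^d\operatorname{vol}(\X)$. The lower bound on the density and Assumption~\ref{ass3} therefore give
\[
\Prob(\norm{\Xv_l-\xv}\le r,\ Z_l\in W_k)\ge c\,p\,r^d.
\]
Conditioning on $\Xv_i$ and applying this to the other $N-1$ individuals, we obtain
\[
\E\norm{\Xv_{i_k}-\Xv_i}=\int_0^\Delta\Prob(\norm{\Xv_{i_k}-\Xv_i}>r)\,dr
\le\int_0^\infty e^{-c(N-1)pr^d}\,dr=O\{(N\eta)^{-1/d}\}.
\]
The denominators in $\Bcal_{z_0}$ are at least $2\kappa\eta$, so the Lipschitz condition yields $\E\abs{\Bcal_{z_0}}=O\{\eta^{-1}(N\eta)^{-1/d}\}$. The stated rates follow from Markov's inequality, and consistency follows from \eqref{eqn:sample} and \eqref{eqn:dec}.
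\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{secS:clt}

\begin{proof}
Let $s^2=\sum_jL_j^2\sigma_j^2$ and $w_j=L_j/s$. Then $\Sigma_{z_0}^{-1/2}(N\eta^3)^{1/2}=N/s$, and \eqref{eqn:dec} becomes
\begin{equation}\label{eqn:T}
T_N=\sum_{j=1}^Nw_j\eps_j+\frac Ns\{\bar\delta(z_0)-\delta(z_0)\}.
\end{equation}
Let $M$ be the number of individuals in the two windows, so that $\E M=N\pi$. At most $M$ of the $L_j$ are nonzero. By \eqref{eqn:KL} and the Cauchy--Schwarz inequality, $N/\eta\le\sum_j\abs{L_j}\le M^{1/2}s/\underline\sigma$. Hence
\begin{equation}\label{eqn:s}
1/s=O_p\{\eta(\pi/N)^{1/2}\}.
\end{equation}
By \eqref{eqn:sample}, the last term of \eqref{eqn:T} is therefore $O_p(\eta\pi^{1/2})=o_p(1)$.

Next, \eqref{eqn:KL}, \eqref{eqn:s} and \eqref{eqn:mom} with $q=4$ give
\[
\max_j\abs{w_j}\le\frac{1}{2\kappa\eta s}\Big(\sum_jK_j^4\Big)^{1/4}
=O_p\left\{\Big(\frac{\pi}{N}\Big)^{1/2}\Big(\frac{N}{\eta^3}\Big)^{1/4}\right\}
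=O_p\left\{\Big(\frac{\pi^2}{N\eta^3}\Big)^{1/4}\right\}=o_p(1).
\]
Given $\Dcal$, the variables $w_j\eps_j$ are independent and centered, and their variances sum to one. In particular, $\sum_jw_j^2\le\underline\sigma^{-2}$. Assumption~\ref{assS}(d) bounds $\E[\abs{\eps_j}^{2+a}\mid\Dcal]$ by a constant, so
\[
\sum_j\E[\abs{w_j\eps_j}^{2+a}\mid\Dcal]\le C\underline\sigma^{-2}\max_j\abs{w_j}^a\xrightarrow{p}0.
\]
Every subsequence thus has a further subsequence along which, almost surely, the windows are eventually nonempty and this sum tends to zero. Along it, Lyapunov's theorem gives $\Prob(\sum_jw_j\eps_j\le t\mid\Dcal)\to\Phi(t)$ almost surely for each $t$, where $\Phi$ is the standard normal distribution function. By bounded convergence, the unconditional probabilities have the same limit. Hence $\sum_jw_j\eps_j\xrightarrow{d}\Ncal(0,1)$, and \eqref{eqn:T} completes the proof.
\end{proof}

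\subsection{Proof of Corollary~\ref{cor1}}

\begin{proof}
The statistic differs from $T_N$ by $(N/s)(\Acal_{z_0}+\Bcal_{z_0})$. By \eqref{eqn:s} and Theorem~\ref{thm1} with $d=1$, this difference is
\[
O_p\left\{\eta(N\pi)^{1/2}\Big(\eta+\frac1{N\eta^2}\Big)\right\}
=O_p\left\{(N\pi\eta^4)^{1/2}+\Big(\frac\eta\pi\cdot\frac{\pi^2}{N\eta^3}\Big)^{1/2}\right\}.
\]
It is $o_p(1)$ by the hypotheses, since $\pi\ge2p$ keeps $\eta/\pi$ bounded.
\end{proof}

\section{Failure of Normality without a Condition on the Window Probability}\label{secS:example}

This section supports the last claim of Section~\ref{sec4.2} and is not used in the proofs above. We construct a model that satisfies Assumptions~\ref{ass1}--\ref{ass4} and~\ref{assS}, with $\eta=o(N^{-1/(d+3)})$ and $N\eta\to\infty$, in which $T_N$ is not asymptotically standard normal.

Take $d=1$, $\Z=[-1,1]$, $z_0=0$ and $\kappa=1/2$, and let $X_i$ be uniform on $[0,1]$. For $z\ne0$, put $g(z)=2^{\lceil\log_2\abs z\rceil}$, and put $g(0)=1$. Define the exposure density by
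\[
f(z\mid x)\propto1+g(z)^{-1/2}\,\Ind\{x>g(z)^{1/4}\}.
\]
Since $g(z)\ge\abs z$, the normalizing constant lies in $[2,6]$, so $f\ge1/6$. Let $Y_i(z)=\eps_i$ be uniform on $[-\sqrt3,\sqrt3]$ and independent of $(Z_i,X_i)$. All the assumptions hold, and $T_N=\sum_jw_j\eps_j$ with $\sum_jw_j^2=1$. Set $\eta=2^{-8m}$ for $2^{9m}\le N<2^{9(m+1)}$, so that $\eta$ has order $N^{-8/9}$. We work along $N=2^{9m}$.

Call an individual \emph{low} if $X_i\le\eta^{1/4}$ and \emph{high} otherwise. In the interior of each window, $g=\eta$. Thus a low individual falls in a given window with probability at most $\eta/4$, and a high individual does so with probability at least $\eta^{1/2}/12$. There are $\{1+o_p(1)\}2^{7m}$ low individuals, and the expected number of them in the windows is at most $2^{-m}$. With probability tending to one, both windows are therefore nonempty and contain only high individuals.

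On this event, let $j_k$ be the individual with the smallest covariate among those in $W_k$. Every low individual is matched to $j_1$ and $j_2$, so $K_{j_1}\ge\{1+o_p(1)\}2^{7m}$. All other counts come from high individuals alone. Lemma~\ref{lem}, applied to the high individuals with $q=2$, gives
\[
\sum_{j\ne j_1,j_2}K_j^2=O_p(N\eta^{-1/2})=O_p(2^{13m}).
\]
By \eqref{eqn:KL}, $\sum_{j\ne j_1,j_2}w_j^2\le\kappa^{-2}K_{j_1}^{-2}\sum_{j\ne j_1,j_2}K_j^2=O_p(2^{-m})$. Chebyshev's inequality, conditional on $\Dcal$, then gives
\[
\abs{T_N}=\abs{w_{j_1}\eps_{j_1}+w_{j_2}\eps_{j_2}}+o_p(1)\le\sqrt6+o_p(1).
\]
Hence $\Prob(\abs{T_N}>3)\to0$ along this subsequence, which rules out a standard normal limit.

\end{document}
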